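\documentclass[a4paper,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}

\begin{document}

\title{Quantum memory advantage in gate count:\\
tight exponents for Choi-state tomography with local circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum memory lowers the number of queries needed to learn a quantum channel from $\Theta(D^3)$ to $\Theta(D^2)$, where $D$ is the product of the input and output dimensions. We ask whether it also lowers the number of gates when interactions are geometrically local. We consider circuits on the lattice $\Z^\nu$ that receive any number of Choi states, at most one per site, and must learn the channel to a small constant diamond-norm error. Classical post-processing is free, while control signals inside the circuit travel along the lattice. For $\nu\le4$ we prove that the optimal circuit size is $D^{\min\{3,\,2+2/\nu\}\pm o(1)}$. In one and two dimensions, such circuits therefore cannot beat single-copy measurements by any power of $D$. In three dimensions the optimal exponent is $8/3$, and it is attained with the optimal number of queries. State tomography is the case of a trivial input. The lower bound follows from an inequality that involves no geometry: a circuit learning from $T$ Choi states satisfies $T+\max_{t\le D^2}\sqrt t\,\cut(t)\ge D^{3-o(1)}$, where $\cut(t)$ is the number of wires that must be removed to split it into parts with at most $t$ queries each.
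\end{abstract}

\maketitle

\section{Introduction}

Quantum process tomography asks for a classical description of an unknown channel that is accurate in diamond norm. Write $D=\din\dout$ for the product of the input and output dimensions. At constant accuracy, protocols with quantum memory need $\Theta(D^2)$ queries, and a joint measurement of Choi states suffices~\cite{MB,CGOYZ}. Bravo-Prieto, Gong and Mele proved that protocols without quantum memory need $\Theta(D^3)$ queries, even if they are adaptive~\cite{BGM}. These results extend the corresponding ones for states~\cite{HHJWY,OW,CHLLS}.

The query count leaves out the work of using the memory. A single-copy measurement takes polylogarithmically many gates. A joint measurement has to bring distant copies together, and on a chip or in an atom array this motion has a cost. It is therefore unclear whether the memory saves any work overall.

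Earlier results do not decide the question. If the copies are measured in separate blocks of $k\le D^2$, state tomography takes $\Theta(D^3/\sqrt k)$ copies~\cite{CLL,PSW,KLMR,NZ}. A local circuit need not split into blocks, however: already at constant depth it can connect all of its inputs. On the algorithmic side, sample-optimal mixed-state tomography is possible with polynomially many gates~\cite{PSTW}, and pure states can be learned in nearly linear time~\cite{GGHSS}. Efficient implementations for channels are posed as a problem in Ref.~\cite{CO}. We know of no lower bound for general joint measurements that exceeds the size of the output by a power of $D$.

We show that the answer depends on the dimension of space. Suppose that each lattice site receives at most one Choi state and that the accuracy is a small constant. In one or two dimensions, every tomography circuit has size $D^{3-o(1)}$, however many queries it makes. Single-copy measurements attain this size. In three dimensions the optimal size is $D^{8/3\pm o(1)}$, which is smaller than the number of queries of any protocol without quantum memory. If sites of size $D^{o(1)}$ may be refilled with new Choi states, the lower bounds in two and three dimensions still hold for circuits with $D^{2+o(1)}$ queries. Our lower bounds count classical control signals as wires, and they concern maximally entangled channel inputs. For state tomography the second condition is vacuous.

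The lower bound starts by cutting wires, as in area--time arguments~\cite{Thompson} and circuit cutting~\cite{PHOW}. The direct estimate charges a constant number of bits of information to each cut wire, which is far too much at short distances. We show that a wire between groups of $t$ copies is worth only about $\sqrt t/D$ bits. To do so, we extend the likelihood of each outcome to complex matrices and measure it in a Gaussian $L^2$ norm. The logarithm of this norm is roughly additive over independent parts of the circuit. It also shrinks almost in proportion to the variance of the Gaussian, as long as the variance is below about $1/\sqrt t$. These two properties allow an induction over all length scales. The hard family and its prior are taken from Ref.~\cite{BGM}. The last step uses a log-Sobolev inequality, as does Ref.~\cite{KLMR}.

For the upper bound, we couple all Choi states to one matrix-valued Gaussian pointer and read the estimate from its momentum. This is a joint measurement in the style of Arthurs and Kelly~\cite{AK}, and it is related to tomography by gradient estimation~\cite{vACGN}. We prove that it is query-optimal in diamond norm. We implement it by combining a square-root saving for dense matrices, as in Ref.~\cite{Rosenthal}, with parallel table look-ups~\cite{Beals}. The two are arranged recursively so that most of the traffic is short-range. Other ways of sharing work among many copies of a unitary appear in Refs.~\cite{Kretschmer,Sun}.

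\section{Preliminaries}

Schatten norms are written $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The symbol $\widetilde O$ hides polylogarithmic factors, and $\log_+=\max\{0,\log\}$.

\subsection{Choi convention}

A channel $\Phi$ from $A=\C^{\din}$ to $B=\C^{\dout}$ has a Choi state $J\succeq0$ on $A\otimes B$ with $\Tr_BJ=I/\din$. One query prepares one copy of $J$. If a map has Hermitian normalized Choi operator $\Delta$, its diamond norm is~\cite{Watrous}
\begin{equation}\label{eq:diamond}
\varphi(\Delta):=\max_{M\in\mathcal M}\|M\Delta M^\dagger\|_1,\qquad
\mathcal M:=\{M_A\otimes I_B:\ \|M_A\|_2^2=\din\}.
\end{equation}
In particular $\|\Delta\|_1\le\varphi(\Delta)\le D\|\Delta\|_\infty$.

\subsection{Circuits and cuts}

A \emph{Choi-state circuit} is a fixed finite acyclic network whose wires carry one qubit each. It has $T$ query vertices, each of which emits a copy of $J$. Every other vertex is a gate, meaning an instrument with finitely many outcomes from its incoming to its outgoing wires. This covers preparations, unitaries, measurements and resets. Classical control is allowed, and the control bits travel on wires.

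The estimate $\widehat\Phi$ is a linear map, given by an arbitrary function of all outcomes. The circuit \emph{learns to accuracy $\varepsilon$} if, for every $\Phi$, we have $\|\widehat\Phi-\Phi\|_\diamond\le\varepsilon$ with probability at least $2/3$. For $t\ge1$, let $\cut(t)$ be the least number of wires whose removal leaves at most $t$ query vertices in every connected component.

A circuit is \emph{local on $\Z^\nu$} if every qubit belongs to a lattice site, every query writes into the qubits of one site, and every gate acts on at most two qubits at equal or adjacent sites. Its \emph{size} $G$ is the number of gates and queries. It is \emph{static} if each site receives at most one query. A static circuit is thus a local circuit with input $J^{\otimes T}$ and arbitrarily many ancillas.

\subsection{Gaussian norms}

Inside an expectation, $K,K',K''$ denote independent $D\times D$ matrices with independent standard complex Gaussian entries. For an entire function $f$ on $\C^{D\times D}$, set
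\begin{equation}
\|f\|_{(\mu)}^2:=\E|f(\sqrt\mu K)|^2,\qquad \|f\|:=\|f\|_{(1)},\qquad \langle f,g\rangle:=\E\,\overline{f(K)}g(K).
\end{equation}
This is the Bargmann--Fock norm. Homogeneous parts of different degrees are orthogonal, so $\|f\|_{(\mu)}$ increases with $\mu$. Multiplication by the entry $K_{ab}$ is adjoint to $\partial_{ab}$. If $\nabla^jf$ is the array of all ordered $j$-th derivatives, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|f\|_{(\mu+x)}^2=\sum_{j\ge0}\frac{x^j}{j!}\,\|\nabla^jf\|_{(\mu)}^2 .
\end{equation}
Every function to which we apply these norms is a finite sum of polynomials times exponentials of linear forms.

\section{Main results}

Our main theorem constrains the wiring of every Choi-state circuit that performs tomography.

\begin{theorem}[Cut bound]\label{thm:cut}
There is a universal $\varepsilon_\star>0$ such that the following holds for every $\gamma>0$, every $\dout\ge2$ and all $D\ge D_0(\gamma)$. A Choi-state circuit that learns to accuracy $\varepsilon_\star$ satisfies
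\begin{equation}
\mathcal W:=T+\max_{1\le t\le D^2}\sqrt t\,\cut(t)\ \ge\ D^{3-\gamma}.
\end{equation}
\end{theorem}

For example, a circuit made of separate blocks of $k$ queries has $\cut(t)=0$ for $t\ge k$, and $\cut(t)=O(T\log D)$ for all $t$. The theorem then gives the known rate $D^3/\sqrt k$ up to $D^{o(1)}$. On a lattice all scales contribute, and we obtain the following.

\begin{theorem}[Lower bound for local circuits]\label{thm:lattice}
Fix $\nu\ge1$ and let $\dout\ge2$. Consider a Choi-state circuit that is local on $\Z^\nu$ and learns to accuracy $\varepsilon_\star$.
\begin{enumerate}
\item[(a)] If the circuit is static, then $G\ge D^{\min\{3,\,2+2/\nu\}-o(1)}$, for any $T$ and any number of qubits per site.
\item[(b)] If each site holds $D^{o(1)}$ qubits but may receive any number of queries, then $G^\nu T\ge D^{2\nu+4-o(1)}$. In particular, $T\le D^{2+o(1)}$ forces $G\ge D^{2+2/\nu-o(1)}$.
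\end{enumerate}
\end{theorem}

Section~\ref{sec:upper} shows that, for $\nu\le4$, part (a) and the last assertion of part (b) are tight.

\section{Lower bound}

We first fix the hard family and discard an unlikely part of the input space. We then define a potential for measurement outcomes and state its two key properties. An induction over scales bounds the potential, and this limits the success probability. The proofs of Lemmas~\ref{lem:prior}--\ref{lem:product} are in the appendices.

\subsection{The hard channel family}

As in Ref.~\cite{BGM}, choose orthogonal subspaces $B_0,B_1\subseteq B$ of dimension $\lfloor\dout/2\rfloor$, and put $r=\din\lfloor\dout/2\rfloor\in[D/3,D/2]$. For $X\in\C^{r\times r}$ with $\|X\|_\infty\le4$, let
\begin{equation}
J_X:=\frac1D\Big(I+\frac18E(X)\Big),\qquad E(X):=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix}.
\end{equation}
The blocks refer to $A\otimes B_0$ and $A\otimes B_1$, and $E(X)$ vanishes elsewhere. Since $\Tr_BE(X)=0$, each $J_X$ is a Choi state, and $I/(2D)\preceq J_X\preceq2I/D$. The prior $\pi$ has density proportional to $e^{-r\|X\|_2^2}$ on the set $\|X\|_\infty\le4$.

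\begin{lemma}[The prior]\label{lem:prior}
(a) For a universal $\varepsilon_\star>0$, large $D$ and every operator $\widehat J$, we have $\pi\{X:\|J_X-\widehat J\|_1\le\varepsilon_\star\}\le e^{-D^2}$.

(b) Every smooth positive function $P$ of $X$ satisfies $\|P\|_{L^2(\pi)}\le\E_\pi\big[P\,e^{|\nabla\log P|^2/r}\big]$.
\end{lemma}

\subsection{Balanced operators}

Let $\beta\ge1$. On $(\C^D)^{\otimes t}$, let $\Pi^\beta$ project onto the vectors that are annihilated by the symmetrizer and by the antisymmetrizer of every set of more than $\beta$ factors. These are the isotypic components whose Young diagram fits in a $\beta\times\beta$ square. Hence $\Pi^\beta$ is central in the algebra of permutations, and it commutes with all tensor powers. An operator $\sigma\succeq0$ is \emph{$\beta$-balanced} if $\Pi^\beta\sigma=\sigma$. Its marginals are then $\beta$-balanced as well. By pigeonhole, a tensor product of $n$ such operators is $n\beta$-balanced.

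\begin{lemma}[Balanced operators]\label{lem:balanced}
(a) If $\rho$ is a state with $\|\rho\|_\infty\le2/D$ and $k=\lfloor\beta\rfloor+1\le D$, then $\Tr[(I-\Pi^\beta)\rho^{\otimes t}]\le2(4e^2t/k^2)^k$.

(b) If $\sigma$ is a permutation-invariant $\beta$-balanced state of $k$ factors, then its marginal on $j$ factors satisfies $\frac{k!}{(k-j)!}\|\sigma^{(j)}\|_\infty\le(2\beta)^j$.
\end{lemma}

\subsection{The likelihood potential}

Fix a state $\rho$. To an effect $N$ on $t$ copies we associate $\sigma=\sqrt\rho^{\otimes t}N\sqrt\rho^{\otimes t}$. For any $\sigma\succeq0$ and any complex matrix $K$, define
\begin{equation}
L_\sigma(K):=e^{-t\Tr\rho K}\,\Tr\big[\sigma(I+K)^{\otimes t}\big],\qquad
\Psi_\sigma(K):=e^{-t\Tr\rho K}\begin{pmatrix}I+K\\K\end{pmatrix}^{\!\otimes t}\sqrt\sigma .
\end{equation}
For small Hermitian $K$ with $\Tr\rho K=0$, the number $L_\sigma(K)$ is the probability of $N$ on copies of $\rho+\sqrt\rho K\sqrt\rho$. We regard $\Psi_\sigma(K)$ as a vector with the Hilbert--Schmidt inner product. With the unitary $Z=\operatorname{diag}(I,-I)^{\otimes t}$, multiplying out gives
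\begin{align}
\langle\Psi_\sigma(K^\dagger),\Psi_\sigma(K')\rangle&=e^{2t\Tr\rho KK'}L_\sigma(K+K'+2KK'),\label{eq:gram}\\
\langle\Psi_\sigma(K^\dagger),Z\Psi_\sigma(K')\rangle&=L_\sigma(K+K').\label{eq:hankel}
\end{align}
The \emph{potential} of $\sigma$ at variance $\mu$ is
\begin{equation}\label{eq:pot}
a_\mu(\sigma):=\max_{\|\phi\|=1}\big\|\langle\phi,\Psi_\sigma\rangle\big\|_{(\mu)}^2
=\sup_{\|f\|=1}\big\|\E\,\overline{f(K)}\,\Psi_\sigma(\sqrt\mu K)\big\|^2 .
\end{equation}
The two expressions are the squared norms of an operator and of its adjoint.

The first expression increases with $\mu$. Since $L_\sigma=\langle\Psi_\sigma(0),\Psi_\sigma\rangle$, it also gives
\begin{equation}\label{eq:easy}
\|L_\sigma\|_{(\mu)}^2\le\Tr(\sigma)\,a_\mu(\sigma).
\end{equation}
The second expression is a supremum of positive linear functionals of $\sigma$, so $a_\mu$ is monotone and positively homogeneous. By Eq.~\eqref{eq:gram} it depends only on $L_\sigma$. Pinching $\sigma$ by $\{\Pi^\beta,I-\Pi^\beta\}$ does not change $L_\sigma$, and therefore
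\begin{equation}\label{eq:pinch}
a_\mu(\Pi^\beta\sigma\Pi^\beta)\le a_\mu(\sigma).
\end{equation}

The main technical estimate is a converse of Eq.~\eqref{eq:easy} in which the variance only slightly more than doubles.

\begin{lemma}[Doubling]\label{lem:doubling}
For every $\lambda>2$ there is $c_\lambda>0$ with the following property. If $\sigma$ is $\beta$-balanced, $t\|\rho\|_\infty\le\beta$ and $\mu\beta\le c_\lambda$, then $a_\mu(\sigma)\le4\|L_\sigma\|_{(\lambda\mu)}$.
\end{lemma}

For a finite family $\{\sigma_z\}$, write $\mathcal A(\mu):=\sum_za_\mu(\sigma_z)$.

\begin{corollary}[Lowering the variance]\label{cor:cool}
Let $0<\delta<1$ and $\lambda=2^{1/(1-\delta)}$. Suppose that $\sum_z\Tr\sigma_z\le1$ and that every $\sigma_z$ satisfies the hypotheses of Lemma~\ref{lem:doubling}. Then for all $\mu'\le\mu$,
\begin{equation}
\log\mathcal A(\mu')\le3+2(\mu'/\mu)^{1-\delta}\log_+\mathcal A(\mu).
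\end{equation}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:doubling}, Eq.~\eqref{eq:easy} and Cauchy--Schwarz give $\mathcal A(x)/16\le\sqrt{\mathcal A(\lambda x)/16}$ for $x\le\mu$. Iterate this $n=\lfloor\log_\lambda(\mu/\mu')\rfloor$ times, and use $2^{-n}\le2(\mu'/\mu)^{1-\delta}$.
\end{proof}

The second property concerns independent measurements. H\"older's inequality would bound a product of $n$ likelihoods only after multiplying the variance by $n$. Summing over the outcomes removes this loss.

\begin{lemma}[Products]\label{lem:product}
For $i=1,\dots,n$, let $\{\sigma_{i,z}\}_z$ be positive operators with $\sum_z\sigma_{i,z}\preceq\rho^{\otimes t_i}$ and total potential $\mathcal A_i$. If $\mu\|\rho\|_\infty\sum_it_i\le1/8$, then
\begin{equation}
\sum_{z_1,\dots,z_n}\Big\|\prod_iL_{\sigma_{i,z_i}}\Big\|_{(\mu)}\le\prod_i\big(3(t_i+1)\,\mathcal A_i(2\mu)\big)^{1/2}.
\end{equation}
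\end{lemma}

\subsection{Induction over scales}

Fix $\delta\le1/10$ with $1/\delta$ an integer. From now on $D$ is large in terms of $\delta$, and implicit constants may depend on $\delta$. Set
\begin{equation}
b=D^\delta,\qquad \ell=\frac1\delta-8,\qquad t_j=b^{2j},\qquad \beta_j=b^{j+1},\qquad \mu_j=b^{-j-3}\qquad(0\le j\le\ell).
\end{equation}

\emph{Cells.} Choose a set $S_j$ of wires attaining $\cut(t_j)$. The components left after removing $S_j\cup\dots\cup S_\ell$ are the pieces of level $j$. We group them into \emph{cells}, starting from the top. Inside each cell of level $j+1$, or inside the whole circuit if $j=\ell$, collect pieces of level $j$ until they contain at least $t_j$ queries, and then start a new cell.

A cell of level $j$ has fewer than $2t_j$ queries. All but one of the children of a given cell of level $j+1$ have at least $t_j$ queries, so each cell has at most $3b^2$ children. The number $n_j$ of cells of level $j$ and the number $C_j$ of wires between them satisfy
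\begin{equation}\label{eq:counts}
n_j\le1+2T/t_j,\qquad C_j\le\sum_{i\ge j}\cut(t_i)\le2\mathcal W/b^j .
\end{equation}

\emph{Isolated cells.} We run a cell $c$ on its own by feeding it maximally mixed qubits on all incoming wires and discarding all outgoing wires. This defines a POVM $\{N_{c,z}\}_z$ on its Choi states. Four times the completely depolarizing qubit channel, minus the identity channel, is completely positive. So if $e_c$ wires join different children $c'$ of $c$, then
\begin{equation}\label{eq:dom}
N_{c,z}\preceq4^{e_c}\bigotimes_{c'}N_{c',z_{c'}} .
\end{equation}

For $c$ of level $j$, let $\Pi_c$ be the projector $\Pi^{\beta_j}$ on its copies. Let $\Pi_{\le c}$ be the product of these projectors over $c$ and all its descendants. They commute, because any two cells are nested or disjoint. Put
\begin{equation}
\sigma_{c,z}:=\sqrt\rho^{\otimes}\,\Pi_{\le c}N_{c,z}\Pi_{\le c}\,\sqrt\rho^{\otimes},\qquad
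h_c:=\sup_\rho\,\log_+\sum_za_{\mu_j}(\sigma_{c,z}),
\end{equation}
where $\rho$ ranges over the states $J_X$. Let $H_j$ be the sum of $h_c$ over the cells of level $j$.

\begin{lemma}[Total potential]\label{lem:induction}
$H_\ell+C_\ell+n_\ell\le b^{11}(1+\mathcal W/D)$.
\end{lemma}

\begin{proof}
Take $\lambda=2^{1/(1-\delta)}\le3$. A cell of level $j$ with $t$ queries has $t\|\rho\|_\infty\le4b^{2j}/D\le b^j$.

A cell of level $0$ has $t\le1$, so $L_\sigma(K)=e^{-t\Tr\rho K}(\Tr\sigma+t\Tr\sigma K)$. Hence $\|L_\sigma\|_{(3\mu_0)}=O(\Tr\sigma)$, and Lemma~\ref{lem:doubling} gives $H_0=O(n_0)$.

Now let $c$ have level $j+1$. By Eq.~\eqref{eq:dom}, $\sigma_{c,z}\preceq4^{e_c}\,\Pi_c(\bigotimes_{c'}\sigma_{c',z_{c'}})\Pi_c$. The tensor product is $3b^{j+3}$-balanced, and $3b^{j+3}\mu_{j+1}=3/b$. Applying Eq.~\eqref{eq:pinch}, Lemma~\ref{lem:doubling} and Lemma~\ref{lem:product} in turn, we get
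\begin{equation}
\mathcal A_c(\mu_{j+1})\le4^{e_c+1}\sum_z\Big\|\prod_{c'}L_{\sigma_{c',z_{c'}}}\Big\|_{(3\mu_{j+1})}
\le4^{e_c+1}\prod_{c'}\big(D^2\mathcal A_{c'}(6\mu_{j+1})\big)^{1/2}.
\end{equation}
Corollary~\ref{cor:cool} gives $\log\mathcal A_{c'}(6\mu_{j+1})\le3+12b^{-1+\delta}h_{c'}$. Summing over $c$ and using Eq.~\eqref{eq:counts},
\begin{equation}
H_{j+1}\le6b^{-1+\delta}H_j+O\big((1+\mathcal W/b^j)\log D\big).
\end{equation}
The number of levels is constant and $\delta\ell\le1$. Therefore $H_\ell=O((1+\mathcal Wb^{2-\ell})\log D)$. Since $b^{2-\ell}=b^{10}/D$, the lemma follows from this and Eq.~\eqref{eq:counts}.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Suppose that $\mathcal W\le D^{3-12\delta}$. We show that the success probability for $X\sim\pi$ is $o(1)$. Since $\delta$ can be arbitrarily small, this proves the theorem. By Lemma~\ref{lem:induction},
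\begin{equation}\label{eq:small}
H_\ell+C_\ell+n_\ell=o(D^2).
\end{equation}

\emph{Step 1: the score.} Let $c$ have level $\ell$, and put $P_{c,z}(X):=\Tr[\Pi_{\le c}N_{c,z}\Pi_{\le c}J_X^{\otimes}]$. This function is positive or identically zero, and we ignore outcomes of the second kind. Fix $\rho=J_X$ and let $\sigma=\sigma_{c,z}/P_{c,z}(X)$, which is a state. Let $s=\|\nabla L_\sigma(0)\|_2$, so that $s\le4t_\ell\le D^2$.

Moving $X$ by $X'$ corresponds to $K=\rho^{-1/2}E(X')\rho^{-1/2}/(8D)$. This matrix has $\Tr\rho K=0$ and $\|K\|_2\le\|X'\|_2$. Thus $|\nabla\log P_{c,z}|\le s$. We claim that
\begin{equation}\label{eq:score}
s^2/r\le1+\log a_{\mu_\ell}(\sigma).
\end{equation}
Equation~\eqref{eq:easy} gives $a_\mu(\sigma)\ge1+\mu s^2$ for every $\mu$, so we may assume $s^2>r$. Since $\mu_\ell=b^5/D$, we then have $\mu':=e^4/s^2\le\mu_\ell$. Corollary~\ref{cor:cool}, applied to the single state $\sigma$, yields
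\begin{equation}
\log a_{\mu_\ell}(\sigma)\ge\frac12\Big(\frac{\mu_\ell s^2}{e^4}\Big)^{1-\delta}\ge\frac{\mu_\ell s^2}{2e^4D^{4\delta}}=\frac{b\,s^2}{2e^4D}\ge\frac{s^2}r .
\end{equation}
This proves Eq.~\eqref{eq:score}. Lemma~\ref{lem:prior}(b) now gives
\begin{equation}\label{eq:l2}
\sum_z\|P_{c,z}\|_{L^2(\pi)}\le e\,\E_\pi\sum_za_{\mu_\ell}(\sigma_{c,z})\le e^{1+h_c}.
\end{equation}

\emph{Step 2: a reference distribution.} Let $Q_c$ be the distribution proportional to $\|P_{c,z}\|_{L^2(\pi)}$, and let $Q=\prod_cQ_c$. Put $\Xi_c(X):=\sum_zP_{c,z}(X)^2/Q_c(z)$. Equation~\eqref{eq:l2} says that $\E_\pi\Xi_c\le e^{2+2h_c}$. By Jensen's inequality,
\begin{equation}
\E_\pi\sum_c\log(1+\Xi_c)\le2H_\ell+3n_\ell .
\end{equation}
Call $X$ typical if $16^{C_\ell}\prod_c\Xi_c(X)\le e^{D^2/2}$. By Markov's inequality and Eq.~\eqref{eq:small}, $X$ is typical with probability $1-o(1)$.

\emph{Step 3: the success probability.} Let $\Pi$ be the product of all the projectors $\Pi_c$. There are $O(D^3)$ cells, so Lemma~\ref{lem:balanced}(a) gives $\Tr[(I-\Pi)J_X^{\otimes T}]=O(D^32^{-b})=o(1)$. We may therefore replace the input by $\Pi J_X^{\otimes T}$. As in Eq.~\eqref{eq:dom}, the outcome $z$ then has weight at most $4^{C_\ell}\prod_cP_{c,z_c}(X)$.

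Let $\mathcal S_X$ be the set of outcomes whose estimate is within $\varepsilon_\star$ of $J_X$ in Choi trace norm. It contains all successful outcomes. For typical $X$, Cauchy--Schwarz bounds its weight by $(e^{D^2/2}Q(\mathcal S_X))^{1/2}$. Since $Q$ does not depend on $X$, Lemma~\ref{lem:prior}(a) gives $\E_\pi Q(\mathcal S_X)\le e^{-D^2}$. The average success probability is thus at most $e^{-D^2/4}+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Tile $\Z^\nu$ by cubes of integer side $R$ with a uniformly random shift. A gate straddles two cubes with probability at most $1/R$. Assign each such gate to one of its cubes. For some shift, removing at most $2G/R$ wires then separates the cubes.

(a) Take $R=\lfloor t^{1/\nu}\rfloor$. Each cube contains at most $t$ queries, so $\cut(t)\le4Gt^{-1/\nu}$. Hence $\mathcal W\le5G\max\{1,D^{1-2/\nu}\}$, and Theorem~\ref{thm:cut} applies.

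(b) Let $q=D^{o(1)}$ bound the number of qubits per site. In each cube, also cut the wires of all its qubits after every $\lfloor t\rfloor$-th query. This gives $\cut(t)\le2G/R+2qR^\nu T/t$. With $R=\lfloor(Gt/T)^{1/(\nu+1)}\rfloor$ we get $\cut(t)\le6q\,(G^\nu T/t)^{1/(\nu+1)}$. Since $T\le G$, it follows that $\mathcal W\le7qD\,(G^\nu T/D^2)^{1/(\nu+1)}$. Apply Theorem~\ref{thm:cut} again.
\end{proof}

\section{A matching upper bound}\label{sec:upper}

\begin{theorem}[Query-optimal local circuits]\label{thm:upper}
Fix $\nu\le4$ and $\gamma>0$. For all $\din,\dout$ and $0<\varepsilon\le1$, there is a static local circuit on $\Z^\nu$ that learns to accuracy $\varepsilon$ with
\begin{equation}
T=O(D^2/\varepsilon^2)\ \text{queries}\qquad\text{and size}\qquad O(T^{1+1/\nu+\gamma}).
\end{equation}
It uses $O(T)$ sites with $\operatorname{polylog}T$ qubits each. Its measured registers contain the entries of the Hermitian Choi operator of the estimate, up to fixed scale factors.
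\end{theorem}

The proof is in Appendix~\ref{app:upper}. The circuit applies $e^{iH}$ to every Choi state, where the Hermitian matrix $H$ is held in a Gaussian superposition. It then Fourier transforms the entries of $H$ and measures them. The estimate need not be a channel. Passing to the nearest channel at most doubles the error.

\begin{corollary}[Optimal size]\label{cor:main}
Fix $\nu\le4$ and $0<\varepsilon\le\varepsilon_\star$, and let $\dout\ge2$. The least size of a static local Choi-state circuit on $\Z^\nu$ that learns to accuracy $\varepsilon$ is
\begin{equation}
D^{3\pm o(1)}\quad(\nu=1,2),\qquad D^{8/3\pm o(1)}\quad(\nu=3),\qquad D^{5/2\pm o(1)}\quad(\nu=4).
\end{equation}
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lattice}(a). For $\nu\ge2$, the upper bounds follow from Theorem~\ref{thm:upper}. For any $\nu$, one can also measure each Choi state on its own site in a random Clifford basis, using $\operatorname{polylog}D$ gates. Then $O(D^3\log D/\varepsilon^2)$ copies give operator-norm error $\varepsilon/D$~\cite{GKKT}, and hence diamond-norm error $\varepsilon$.
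\end{proof}

\section{Discussion}

For static Choi-state circuits at constant accuracy, quantum memory saves a factor $D$ in queries. In gates it saves a factor $D^{1/3\pm o(1)}$ in three dimensions, and at most $D^{o(1)}$ in two. The cut bound explains why two is the critical dimension. Joining $t$ copies raises the information per copy by a factor $\sqrt t$, but it requires moving quantum data over a distance $t^{1/\nu}$.

Several questions remain. Lemma~\ref{lem:product} uses the independence of isolated cells, so we do not cover circuits with free long-range classical feedforward. We also do not cover channel inputs other than maximally entangled states. For refillable sites in two dimensions with no limit on $T$, Theorem~\ref{thm:lattice}(b) gives only $G\ge D^{8/3-o(1)}$. Finally, we have not determined the optimal dependence on $\varepsilon$, or the optimal size for $\nu>4$.

\appendix

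\section{The prior and balanced operators}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
(a) We have $\|J_X-J_{X'}\|_1=\|X-X'\|_1/(4D)$. Any two points of the set therefore satisfy
\begin{equation}
\|X-X'\|_2^2\le8\|X-X'\|_1\le64\varepsilon_\star D\le192\,\varepsilon_\star r .
\end{equation}
So the set lies in a Euclidean ball of this squared radius. Bounding the Gaussian density by its maximum, the untruncated Gaussian measure of the ball is at most $(192\varepsilon_\star r^2)^{r^2}/(r^2)!\le(192e\varepsilon_\star)^{r^2}$. For large $r$, the event $\|X\|_\infty\le4$ has Gaussian measure at least $1/2$. Take $\varepsilon_\star=e^{-11}/192$ and use $r\ge D/3$.

(b) This is the argument of Bobkov and G\"otze~\cite{BG}. The prior is $2r$-uniformly log-concave on a convex set. It therefore satisfies the log-Sobolev inequality~\cite{BGL}: if $\|P\|_{L^2(\pi)}=1$, then $\E_\pi P^2\log P^2\le\frac1r\E_\pi|\nabla P|^2$. Normalize $P$ in this way, and set $\pi'=P^2\pi$ and $g=|\nabla\log P|^2/r$. By Jensen's inequality,
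\begin{equation}
\E_\pi[Pe^g]=\E_{\pi'}[e^{g-\log P}]\ge\exp(\E_{\pi'}g-\E_{\pi'}\log P)\ge\exp(\tfrac12\E_{\pi'}g)\ge1 .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balanced}]
(a) Add up the symmetrizers and antisymmetrizers of all $k$-sets. The sum is central, so it is a scalar on each isotypic component. On a component outside $\Pi^\beta$ it dominates a nonzero projector, so the scalar is at least $1$. Thus the sum dominates $I-\Pi^\beta$. Its expectation is at most
\begin{equation}
2\binom tk\binom{D+k-1}k\Big(\frac2D\Big)^k\le\frac{2(4t)^k}{k!^2}\le2\Big(\frac{4e^2t}{k^2}\Big)^k .
\end{equation}

(b) Adjoin $j$ further factors $\hat1,\dots,\hat\jmath$, and write $F$ for swaps. Define
\begin{equation}
U_i=\sum_{s_1,\dots,s_i\ \text{distinct}}F_{\hat1s_1}\cdots F_{\hat\imath s_i},\qquad
X_i=\sum_{s=1}^kF_{\hat\imath s},\qquad Y_i=\sum_{l<i}F_{\hat l\hat\imath},
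\end{equation}
where the $s$'s range over the original factors and $U_0=I$. The relation $F_{\hat\imath s}F_{\hat ls}=F_{\hat ls}F_{\hat l\hat\imath}$ gives a recursion of Capelli type~\cite{Okounkov},
\begin{equation}
U_i=X_iU_{i-1}-U_{i-1}Y_i .
\end{equation}
Both $X_i$ and $Y_i$ are Jucys--Murphy elements. Their eigenvalues are the contents (column minus row) of the box that factor $\hat\imath$ adds to the Young diagram of the other factors involved~\cite{OV}.

Let $\Pi_i$ be $\Pi^\beta$ on the original factors times $\Pi^\beta$ on the first $i$ new factors. Then $\Pi_i\preceq\Pi_{i-1}$, and all three operators commute with $\Pi_0$. We have $\|X_i\Pi_0\|_\infty\le\beta$. Also $Y_i$ commutes with $\Pi_i$, and $\|Y_i\Pi_i\|_\infty\le\beta$. Hence $\|U_i\Pi_i\|_\infty\le2\beta\|U_{i-1}\Pi_{i-1}\|_\infty\le(2\beta)^i$.

Finally, tracing out the original factors from $\sigma U_j$ gives $\frac{k!}{(k-j)!}\sigma^{(j)}$. Both $\sigma$ and $\sigma^{(j)}$ are $\beta$-balanced, so the bound follows.
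\end{proof}

\section{Proof of the doubling lemma}

Call a polynomial \emph{$\beta$-balanced} if it is a sum of terms $\Tr(OK^{\otimes k})$ with $\Pi^\beta O=O$. By averaging, we may assume that $O$ commutes with permutations. The class is closed under rescaling of $K$ and under $p\mapsto p^*$, where $p^*(K):=\overline{p(K^\dagger)}$. It is closed under differentiation, because a symmetrizer or antisymmetrizer that annihilates $O$ still does so after another factor is contracted. It is therefore closed under translation as well.

For $\mathbf a,\mathbf b\in[D]^j$, write $\partial_{\mathbf{ab}}=\partial_{a_1b_1}\cdots\partial_{a_jb_j}$.

\begin{lemma}[Derivative bound]\label{lem:flat}
Let $f(K)=e^{-\Tr SK}p(K)$, where $p$ is $\beta$-balanced and $\|S\|_\infty^2\le\beta$. Then for every unit vector $u\in(\C^D)^{\otimes j}$,
\begin{equation}\label{eq:flat}
\sum_{\mathbf a}\Big\|\sum_{\mathbf b}u_{\mathbf b}\,\partial_{\mathbf{ab}}f\Big\|^2\le(6\beta)^j\|f\|^2 .
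\end{equation}
\end{lemma}

\begin{proof}
First let $S=0$. Different degrees contribute orthogonally, so assume that $p$ is homogeneous of degree $k\ge j$. Write $p=\Tr(\Theta^\top K^{\otimes k})$ with $\Theta$ commuting with permutations. Then $\|p\|^2=k!\,\|\Theta\|_2^2$, and the left side of Eq.~\eqref{eq:flat} equals
\begin{equation}
k!\,\frac{k!}{(k-j)!}\;u^\dagger(\Theta^\dagger\Theta)^{(j)}u .
\end{equation}
By Lemma~\ref{lem:balanced}(b), this is at most $(2\beta)^j\|p\|^2$.

For general $S$, the displacement $(Vq)(K)=e^{-\Tr SK-\|S\|_2^2/2}\,q(K+S^\dagger)$ is unitary. We have $f=Vq$, where $q$ is a multiple of a translate of $p$ and hence $\beta$-balanced. Moreover $\partial_{ab}V=V(\partial_{ab}-S_{ba})$. Expand the product of $j$ such factors. In each term, first apply the copies of $S$ to $u$, and then use the case $S=0$ for every value of their free indices. By the triangle inequality, the left side of Eq.~\eqref{eq:flat} is at most $(\sqrt{2\beta}+\|S\|_\infty)^{2j}\|q\|^2\le(6\beta)^j\|f\|^2$.
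\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
Assume $\sigma\ne0$ and $c_\lambda\le1$. Write $L=L_\sigma$ and $v=t\|\rho\|_\infty$. Choose $\phi$ attaining the maximum in Eq.~\eqref{eq:pot}. Let $f$ be the function $\langle\phi,\Psi_\sigma(\sqrt\mu K)\rangle$, normalized so that $\|f\|=1$. It attains the supremum in Eq.~\eqref{eq:pot}.

We first check that $f$ has the form required by Lemma~\ref{lem:flat}. Its exponent is $S=\sqrt\mu\,t\rho$, and $\|S\|_\infty^2=\mu v^2\le\beta$. Expanding the tensor power in $\Psi_\sigma$ gives terms $\Tr(OK^{\otimes k})$ in which $O$ is a partial trace of $\sqrt\sigma\,O'$ for some $O'$. These terms are $\beta$-balanced because $\sigma$ is.

Set $\theta=3/(1+\lambda)<1$ and $\bar\mu=\mu/\theta$. Let $f_1(K)=f^*(\sqrt\theta K)$ and $f_2(K)=f(\sqrt\theta K)$. Insert Eq.~\eqref{eq:gram} into Eq.~\eqref{eq:pot}. An inner product is unchanged if we scale the argument on one side by $\sqrt\theta$ and on the other by $1/\sqrt\theta$. Therefore
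\begin{equation}\label{eq:pair}
a_\mu(\sigma)=\Big\langle f_1(K)f_2(K'),\ e^{2\bar\mu t\Tr\rho KK'}L\big(\sqrt{\bar\mu}(K+K')+2\bar\mu KK'\big)\Big\rangle .
\end{equation}
Expand the exponential, and expand $L$ around $\sqrt{\bar\mu}(K+K')$. The right entry becomes
\begin{equation}\label{eq:series}
\sum_{i,j\ge0}\frac{(2\bar\mu t\Tr\rho KK')^i}{i!}\,\frac{(2\bar\mu)^j}{j!}
\sum_{\mathbf a,\mathbf c}\big((KK')^{\otimes j}\big)_{\mathbf{ac}}\,(\partial_{\mathbf{ac}}L)\big(\sqrt{\bar\mu}(K+K')\big).
\end{equation}
We may pair term by term. Indeed, the series converges locally uniformly, and pairing with a polynomial times an exponential evaluates finitely many derivatives at one point.

In the term $(i,j)$, move the multiplications by entries of $K$ and $K'$ to the left, where they become derivatives. By Cauchy--Schwarz, the term is at most
\begin{equation}\label{eq:term}
\frac{(2\bar\mu v)^i}{i!}\,\frac{(2\bar\mu)^j}{j!}\;\Omega_{ij}\,\|\nabla^jL\|_{(2\bar\mu)},\qquad
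\Omega_{ij}^2:=\sum_{\mathbf a,\mathbf c}\Big\|\sum_{\alpha,\mathbf b}\partial_{\mathbf{ab}}\partial_\alpha f_1\otimes\partial_{\mathbf{bc}}\widetilde\partial_\alpha f_2\Big\|^2 .
\end{equation}
Here $\alpha$ runs over $i$-tuples of matrix positions. The array $(\widetilde\partial_\alpha)$ is obtained from $(\partial_\alpha)$ by a linear map of norm at most one, built from transposition and $\rho/\|\rho\|_\infty$.

The quantity $\Omega_{ij}$ is the Hilbert--Schmidt norm of a product of two matrices with inner index $(\alpha,\mathbf b)$. The matrix built from $f_2$ has Hilbert--Schmidt norm at most $\|\nabla^{i+j}f_2\|$. The matrix built from $f_1$ consists of one block for each $\alpha$. By Lemma~\ref{lem:flat}, applied to $\partial_\alpha f_1$, that block has squared operator norm at most $(6\beta)^j\|\partial_\alpha f_1\|^2$. Summing over the blocks gives
\begin{equation}
\Omega_{ij}^2\le(6\beta)^j\,\|\nabla^if_1\|^2\,\|\nabla^{i+j}f_2\|^2 .
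\end{equation}
Since $\|f\|=\|f^*\|=1$, both $f_1$ and $f_2$ satisfy
\begin{equation}
\|\nabla^nf_l\|^2\le\max_{k\ge n}\frac{k!}{(k-n)!}\,\theta^k\le\frac{n!}{(1-\theta)^n}.
\end{equation}
Take $x=(1-\theta)\bar\mu$, so that $2\bar\mu+x=\lambda\mu$. Equation~\eqref{eq:taylor} gives $\|\nabla^jL\|_{(2\bar\mu)}^2\le j!\,x^{-j}\|L\|_{(\lambda\mu)}^2$. The factorials in Eq.~\eqref{eq:term} combine to $\binom{i+j}i^{1/2}\le2^{(i+j)/2}$. Hence the term is at most
\begin{equation}
\Big(\frac{3\bar\mu v}{1-\theta}\Big)^i\Big(\frac{48\bar\mu\beta}{(1-\theta)^2}\Big)^{j/2}\|L\|_{(\lambda\mu)}\le2^{-i-j}\|L\|_{(\lambda\mu)},
\end{equation}
provided that $c_\lambda$ is small enough. Summing over $i$ and $j$ proves the lemma.
\end{proof}

\section{Proof of the product lemma}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Consider one family with $\sum_z\sigma_z\preceq\rho^{\otimes t}$, and put $v=t\|\rho\|_\infty$. We show that for every $F$ independent of $z$,
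\begin{equation}\label{eq:onestep}
\sum_z\|FL_{\sigma_z}\|_{(\mu)}\le\big(3(t+1)\mathcal A(\mu)\big)^{1/2}\,\|F\|_{(\mu(1+2\mu v))}.
\end{equation}
The lemma follows by removing the factors one at a time. While the variance is below $2\mu$, removing factor $i$ multiplies it by at most $1+4\mu t_i\|\rho\|_\infty$. So it never exceeds $e^{1/2}\mu$.

To prove Eq.~\eqref{eq:onestep}, rescale the arguments of $F$, $L_z=L_{\sigma_z}$ and $\Psi_z=\Psi_{\sigma_z}$ by $\sqrt\mu$. We use the Newman--Shapiro identity~\cite{NS},
\begin{equation}
\|FL_z\|^2=\E_{K,K''}\Big|\E_{K'}\,\overline{F(K''+K')}\,L_z(K+K')\Big|^2 .
\end{equation}
After polarization, it can be checked on exponentials of linear forms, and our functions are obtained from these by differentiating in the parameters. Put $\phi_z=\E_{K'}\overline{F(K''+K')}\,\Psi_z(K')$. By Eq.~\eqref{eq:hankel}, the inner expectation equals $\langle\Psi_z(K^\dagger),Z\phi_z\rangle$. The definition of the potential then gives
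\begin{equation}\label{eq:ns}
\|FL_z\|^2\le a_\mu(\sigma_z)\,\E_{K''}\|\phi_z\|^2 .
\end{equation}

Now $\|\phi_z\|^2$ is a positive linear functional of $\sigma_z$. Hence $\sum_z\|\phi_z\|^2$ is at most its value at $\rho^{\otimes t}$. To bound that value, let $\Psi^{[n]}$ be defined like $\Psi_{\rho^{\otimes t}}$, with the same exponential prefactor but with $n$ tensor factors. Let $p_n$ be the Poisson probabilities with mean $t$. In the rescaled variables,
\begin{equation}
\sum_np_n\,\langle\Psi^{[n]}(K),\Psi^{[n]}(K')\rangle=e^{2\mu t\Tr\rho K^\dagger K'} .
\end{equation}
Therefore every $f$ satisfies
\begin{equation}
\sum_np_n\big\|\E\,\overline{f(K)}\,\Psi^{[n]}(K)\big\|^2=\E\big|f\big(K\sqrt{2\mu t\rho}\big)\big|^2\le\|f\|_{(2\mu v)}^2 .
\end{equation}
Keep only the term $n=t$, for which $p_t\ge1/(3(t+1))$. Take $f=F(K''+\cdot)$ and average over $K''$. This gives
\begin{equation}
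\sum_z\E_{K''}\|\phi_z\|^2\le3(t+1)\,\|F\|_{(1+2\mu v)}^2 .
\end{equation}
Together with Eq.~\eqref{eq:ns} and Cauchy--Schwarz in $z$, this proves Eq.~\eqref{eq:onestep}.
\end{proof}

\section{Proof of the upper bound}\label{app:upper}

In this appendix, $C$ and $c$ denote universal constants that may change from line to line.

\subsection{The estimator}

Fix an orthonormal basis $\{\Lambda_a\}$ of the Hermitian $D\times D$ matrices. A \emph{pointer of width $w$} consists of $D^2$ continuous modes with positions $q_a$ and momenta $p_a=-i\partial/\partial q_a$. Its initial wave function is $g\propto e^{-|q|^2/(4w^2)}$. The positions then have variance $w^2$, the momenta have variance $1/(4w^2)$, and
\begin{equation}\label{eq:vacuum}
q_ag=-2iw^2p_ag .
\end{equation}
Put $H=\sum_aq_a\Lambda_a$ and $Y=\sum_ap_a\Lambda_a$. The protocol takes $w=\sqrt{D/T}$, applies $e^{iH}$ to each of the $T$ Choi states, measures $Y$, and outputs $Y/T$.

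\subsection{Error in diamond norm}

\begin{lemma}[Random conjugation]\label{lem:haar}
For a Choi state $J$, a matrix $O$ and a Haar-random unitary $U$,
\begin{equation}
\E\max_{M\in\mathcal M}\|MUOU^\dagger\sqrt J\|_2^2\le C\|O\|_\infty^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\|O\|_\infty=1$. For a unit vector $u\in A$, put $f_u(U)=\|(u^\dagger\otimes I)UOU^\dagger\sqrt J\|_2$. The maximum equals $\din\max_uf_u^2$. It is at most twice the corresponding maximum over a $1/4$-net, which has at most $9^{2\din}$ points.

By covariance, the average of $UOU^\dagger JUO^\dagger U^\dagger$ is $xJ+yI/D$ with $x+y=\|O\|_2^2/D\le1$. Both $J$ and $I/D$ have marginal $I/\din$, so $\E f_u^2\le1/\din$. Moreover $J\preceq\dout(\Tr_BJ)\otimes I$, so $f_u$ is $2\sqrt{\dout/\din}$-Lipschitz in Hilbert--Schmidt norm.

An $l$-Lipschitz function on $U(D)$ exceeds its mean by $x$ with probability at most $e^{-cDx^2/l^2}$~\cite{MM}. Hence $\sqrt{\din}f_u>1+x$ has probability at most $e^{-c\din x^2}$. A union bound over the net completes the proof.
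\end{proof}

\begin{lemma}[Accuracy]\label{lem:accuracy}
If $T\ge CD^2$, then $\E\,\varphi(Y/T-J)\le CD/\sqrt T$.
\end{lemma}

\begin{proof}
Put $\eta=w\sqrt D=D/\sqrt T$. By Eq.~\eqref{eq:diamond}, $\varphi$ has a measurable subgradient $M(y)^\dagger W(y)M(y)$, where $M(y)\in\mathcal M$ and $W(y)$ is a Hermitian contraction. Let $\zeta$ be a Hermitian Gaussian matrix with coordinate variance $1/(4w^2)$, and define
\begin{equation}
\bar\varphi(y)=\E_\zeta\,\varphi(y+\zeta),\qquad F=\nabla\bar\varphi,\qquad \tau(y)=\E_\zeta\,M(y+\zeta)^\dagger M(y+\zeta).
\end{equation}
Then $\bar\varphi$ is smooth and convex, $\bar\varphi\ge\varphi$, and $-\tau\preceq F\preceq\tau$.

Let $\epsilon_n$ be the expectation of $\bar\varphi(Y-nJ)$ after $n$ copies have been coupled. We have $\epsilon_0\le D\,\E\|Y+\zeta\|_\infty\le CD^2/\eta=CT\eta$. So it suffices to prove $\epsilon_n\le\epsilon_{n-1}+C\eta$.

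\emph{One coupling.} Let $\xi$ purify the state before the $n$-th coupling. Let $H$ act on copy $n$, and set $\xi_s=e^{isH}\xi$. Regard $F=F(Y-nJ)$ and $\tau=\tau(Y-nJ)$ as operators on copy $n$ and the pointer. All vectors here are Schwartz functions of $q$, and the canonical commutation relations give
\begin{equation}
\frac d{ds}\langle\xi_s,\bar\varphi(Y-nJ)\xi_s\rangle=\langle\xi_s,F\xi_s\rangle .
\end{equation}
In $\xi$, copy $n$ is in the state $J$ and is independent of the pointer. Convexity gives $\bar\varphi(y)\le\bar\varphi(y+J)-\Tr JF(y)$. Therefore
\begin{equation}
\epsilon_n-\epsilon_{n-1}\le\int_0^1\big(\langle\xi_s,F\xi_s\rangle-\langle\xi,F\xi\rangle\big)\,ds .
\end{equation}
Define the seminorm $\|\chi\|_*^2=\langle\chi,\tau\chi\rangle$. Then $|\langle\chi,F\chi'\rangle|\le\|\chi\|_*\|\chi'\|_*$. Also $\|\xi\|_*=1$, because $\Tr_BJ=I/\din$. Hence
\begin{equation}\label{eq:increment}
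\epsilon_n-\epsilon_{n-1}\le2R+R^2,\qquad R:=\sum_{k\ge1}\frac{\|H^k\xi\|_*}{k!}.
\end{equation}

\emph{Bounding $\|H^k\xi\|_*$.} The difficulty is that $H$ and $\tau$ depend on noncommuting variables. For the analysis only, adjoin $k$ fresh pointers $(H_j,Y_j)$ of width $\sqrt k\,w$, and let $\xi'$ be the enlarged state. The sum $\sum_jY_j$ has the law of $\zeta$. With $Y'=Y+\sum_jY_j$, we thus have
\begin{equation}
\|H^k\xi\|_*=\|M(Y'-nJ)\,H^k\xi'\| .
\end{equation}
Write the $j$-th factor of $H^k$ as $(H-H_j)+H_j$, and expand. In each of the $2^k$ terms, pointer $j$ occurs in only one factor. So Eq.~\eqref{eq:vacuum} lets us replace a factor $H_j$ by $-2ikw^2Y_j$. Up to a phase, the term becomes $G_1\cdots G_k\xi'$, where each $G_j$ is either $H-H_j$ or $2kw^2Y_j$.

All entries of $Y',G_1,\dots,G_k$ now commute, so they have a joint distribution. The earlier couplings do not change the law of $H$. Hence each $G_j$ is Gaussian with coordinate variance at most $2kw^2$, and the joint law of the $G_j$ is invariant under simultaneous conjugation. Lemma~\ref{lem:haar}, H\"older's inequality and the standard moment bound for Gaussian matrices give
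\begin{equation}
\begin{aligned}
\|M(Y'-nJ)\,G_1\cdots G_k\xi'\|^2&\le\E\max_{M\in\mathcal M}\|MG_1\cdots G_k\sqrt J\|_2^2\\
&\le C\,\E\prod_j\|G_j\|_\infty^2\le\big(Ckw^2(D+k)\big)^k .
\end{aligned}
\end{equation}
It follows that $\|H^k\xi\|_*\le(Ck\eta)^k$. For small $\eta$, the series in Eq.~\eqref{eq:increment} is then dominated by a geometric series, and $R\le C\eta$.
\end{proof}

\subsection{Discretizing the pointer}

Remove from each mode of $g$ all momenta outside $[-T^2,T^2]$. This changes the state by an exponentially small amount. By the Lie--Trotter formula, $x\mapsto e^{i(H+x\Lambda_a)}$ is a bounded limit of trigonometric polynomials with frequencies in $[-1,1]$. So after all couplings, every momentum lies in $[-2T^2,2T^2]$.

By the sampling theorem, we may therefore restrict the positions to a grid of spacing $\pi/(2T^2)$ and measure the Fourier series, without changing the law of $Y$. By Poisson summation, the initial state of each mode is within $T^{-10}$ of a discrete Gaussian on $N=\operatorname{poly}(T)$ grid points. That state takes $\operatorname{polylog}T$ gates to prepare~\cite{KW}. To measure the Fourier series, choose a uniform $u\in[0,1)$, multiply grid point $j$ by $e^{-2\pi iuj/N}$, apply the quantum Fourier transform, and add $u$ to the outcome. Working to $O(\log T)$ bits makes all errors inverse polynomial. The pointer thus costs $\widetilde O(D^2)$ on-site gates.

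\subsection{The local circuit}

A unitary \emph{block-encodes} a matrix if that matrix is its block with all ancillas in the state zero. We use two results from Ref.~\cite{GSLW}. Each takes controlled calls to a block-encoding and its inverse, and reaches error $\epsilon$.
\begin{enumerate}
\item[(i)] If $\|O\|_\infty\le1/2$ and $\alpha\ge1$, then $O(\alpha\log(2\alpha/\epsilon))$ calls to a block-encoding of $O/\alpha$ give one of $O$.
\item[(ii)] If $H$ is Hermitian, then $O(\alpha+\log(1/\epsilon))$ calls to a block-encoding of $H/\alpha$ with error $\epsilon/(2\alpha)$ give one of $e^{iH}$.
\end{enumerate}

Fix an integer $h$. Let $m$ be the least power of two with $k:=m^h\ge\sqrt T$, so that $k=O(\sqrt T)$. Pad $H$ with zeros to size $k$, and put $\kappa=Cw\sqrt{\log T}$. Call a matrix \emph{regular} if, for every power $n$ of $m$, each of its aligned $n\times n$ blocks has norm at most $\kappa\sqrt n$. By Gaussian tail bounds and a union bound, $H$ is regular except with probability $o(1)$.

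An \emph{item} consists of an index register, a control bit and polylogarithmically many ancillas.

\begin{lemma}[Parallel block-encoding]\label{lem:circuit}
Let $\nu\le4$, and let $n\le k$ be a power of $m$. There is a local circuit $\mathcal C_n$ of depth $\widetilde O(\sqrt m\,n^{2/\nu})$, on a cube of $O(n^2)$ sites with $\operatorname{polylog}T$ qubits each, with the following property. Given a binary table of an $n\times n$ matrix $O$ and $n^2$ items, it applies the same unitary $V_O$ to every item whose control bit is one. It restores the table and its workspace. If $O$ is regular, then $V_O$ block-encodes $O/(4\kappa\sqrt n)$ to any prescribed error $1/\operatorname{poly}(T)$.
\end{lemma}

\begin{proof}
For $n=1$, use a controlled rotation. For $n>1$, split $O$ into $m\times m$ blocks $O_{x'x}$, and write an index as $(x,y)$ with $x\in\Z_m$. Each item prepares a uniform superposition of $a\in\Z_m$, applies $V_{O_{x+a,x}}$ to $y$, adds $a$ to $x$, and undoes the preparation of $a$. This block-encodes $O/(4\kappa\sqrt{nm})$. By (i), $\widetilde O(\sqrt m)$ such rounds give $V_O$. Errors grow by a polynomial factor per level, and there are only $h$ levels.

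We run each round on all items at once. Sort the items by the label $(x+a,x)$, and divide those with equal labels into batches of at most $(n/m)^2$. There are at most $2m^2$ batches. Send each batch, with a copy of its block of the table, to its own subcube, and fill the empty places with items whose control bit is zero. Run $\mathcal C_{n/m}$ in all subcubes, and then reverse the routing. The labels and the table are unchanged, so the reversal is exact.

With sorting networks, prefix sums and parallel look-ups~\cite{Beals}, the routing is a reversible circuit of polylogarithmic depth on $\widetilde O(n^2)$ qubits. Any fixed permutation of a cube of $O(n^2)$ sites takes nearest-neighbour depth $O(n^{2/\nu})$~\cite{TK}. The depth of $\mathcal C_n$ therefore satisfies
\begin{equation}
\operatorname{depth}(\mathcal C_n)\le\widetilde O(\sqrt m)\,\big(\operatorname{depth}(\mathcal C_{n/m})+n^{2/\nu}\big).
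\end{equation}
For $\nu\le4$ we have $\sqrt m\,(n/m)^{2/\nu}\le n^{2/\nu}$, so the depth bound follows by induction. The number of sites per item grows by a constant factor at each of the $h$ levels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $T=\lceil CD^2/\varepsilon^2\rceil$. By Lemma~\ref{lem:accuracy} and Markov's inequality, the ideal protocol has error at most $\varepsilon/2$ with probability at least $0.9$.

Use the $T\le k^2$ Choi states as items, on distinct sites, and use the discretized pointer as the table. Since $4\kappa\sqrt k=\widetilde O(1)$, result (ii) applies $e^{iH}$ to all Choi states with $\widetilde O(1)$ runs of $\mathcal C_k$ and its inverse. The table acts only as a control, so irregular tables change the final state by $o(1)$. So do all approximation errors.

The total size is $\widetilde O(\sqrt m\,k^{2+2/\nu})=\widetilde O(T^{1+1/\nu+1/(4h)})$. Choose $h>1/(4\gamma)$.
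\end{proof}

\end{document}
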